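# The exact growth condition for quantile sieve estimates of strongly mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truncated sieve estimates of a conditional quantile of a stationary time series, assuming that the response has a finite mean and that the quantile is unique. Let $\Delta_n\uparrow\infty$ be the truncation level and $\kappa_n$ the $L^1$ bracketing entropy of the truncated sieve. Under geometric strong mixing, the estimate based on increasing sieves with dense union is $L^1$-consistent, almost surely and in the mean, if
$$\kappa_n(\Delta_n\log\Delta_n+\log n)/n\to0$$
for every bracket size. The condition is exact: for any entropy bound that increases to infinity and violates it, we construct a process and finite sieves within that bound for which the estimate is inconsistent. We also find the exact condition for a scale of slower and faster mixing rates. This replaces the condition $\Delta_n\kappa_n/\sqrt n\to0$ of Franke, Stockis and Tadjuidje. Their condition refers to empirical covering numbers, which turn out to be insufficient under strong mixing. Their two applications, threshold estimates and neural networks, hold with almost linearly many parameters if $\Delta_n$ grows slowly.

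## 1. Introduction

The value at risk of an asset is, up to its sign, a conditional quantile of the next return. Let $Y_t$ be the return, and let $X_t\in\mathbb R^d$, with stationary law $\mu$, collect the information used to predict it. The conditional $\alpha$-quantile $q(x)$ of $Y_t$ given $X_t=x$, $0<\alpha<1$, minimizes
$$Q(f)=E|Y_t-f(X_t)|_\alpha,\qquad |u|_\alpha=\alpha u^++(1-\alpha)u^- .$$
Following (Koenker and Bassett 1978), one can estimate $q$ without a model for the innovations by minimizing the sample version of $Q$. A sieve estimate does so over a function class that grows with the sample size $n$. The question is how fast this class may grow.

(Franke, Stockis and Tadjuidje 2007), cited below as FST, consider geometrically $\alpha$-mixing data and truncate the minimizer at a level $\Delta_n\to\infty$. Their Theorem 1 asserts $L^1(\mu)$-consistency in the mean if $\Delta_n\kappa_n/\sqrt n\to0$, where $\kappa_n$ is the logarithm of a covering number. It assumes a lower bound on the conditional density near the quantile. For almost sure convergence it also needs Cramér's moment condition and further rate conditions.

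Much of the theory of sieves for time series uses the stronger assumption of absolute regularity, or $\beta$-mixing, which allows a coupling with independent data. See (Yu 1994), (Chen and Shen 1998) and, for deep quantile regression, (Brown 2024). Under $\alpha$-mixing, one usually combines an exponential inequality with a fixed finite approximation of the class, as in (Hang *et al.* 2016).

The strongest published inequalities that we know for geometric $\alpha$-mixing are Theorems 1 and 2 and Corollary 12 of (Merlevède *et al.* 2009). The second also underlies the recent maximal inequalities with bracketing of (Dedecker *et al.* 2026). In our problem, with $\kappa_n$ now the bracketing entropy, they require that $\kappa_n$ times one of
$$\Delta_n^2+\Delta_n\log n\log\log n,\qquad \Delta_n\log^2n,\qquad \Delta_n^2\log n$$
be $o(n)$.

We show that the right factor is $\Delta_n\log\Delta_n+\log n$. The truncation level and $\log n$ enter additively, and neither term can be reduced. The first term comes from rare events that occur in clusters. The second is specific to strong mixing: under geometric absolute regularity it is not needed for consistency in probability. To prove that it is necessary, we construct binary sequences whose maximal correlations decay geometrically, but in which a run of $n$ ones has probability at least $\exp(-\epsilon n/\log n)$. Our positive result needs no conditional density and no moment beyond the first.

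Section 2 states the consistency theorem and its converse. Sections 3 and 4 treat threshold estimates and neural networks. Section 5 explains why brackets replace the covering numbers of FST. All proofs are in section 6.

## 2. Consistency of sieve quantile estimates

Let $\alpha_s$ denote the strong mixing coefficients of $Z_t=(Y_t,X_t)$, $t\in\mathbb Z$. We make two assumptions on the process.

**(B1)** $\{Z_t\}$ is stationary, $E|Y_t|<\infty$, and for some $a_1,a_2>0$
$$\alpha_s\le a_1e^{-a_2\ell(s)},\qquad s\ge1 .$$
Here $\ell:[1,\infty)\to[1,\infty)$, and $\ell(s)/s^r$ is nondecreasing for some $r\in(0,1/2]$.

**(B2)** For $\mu$-almost all $x$, $q(x)$ is the only minimizer of $u\mapsto E\{|Y_t-u|_\alpha\mid X_t=x\}$.

Assumption (A1) of FST is (B1) with $\ell(s)=s$. Their density assumption (A2) implies (B2).

Write $Q_n(f)=\frac1n\sum_{t=1}^n|Y_t-f(X_t)|_\alpha$ and $T_\Delta u=\max(-\Delta,\min(u,\Delta))$. Given classes $\mathbf F_n$, let $q_n\in\mathbf F_n$ be any measurable choice with
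$$Q_n(q_n)\le\inf_{f\in\mathbf F_n}Q_n(f)+\frac1n,\qquad\text{and put}\quad \hat q_n=T_{\Delta_n}q_n. \tag{1}$$
An $\epsilon$-bracket is the set of functions lying pointwise between two measurable functions $f^-\le f^+$ with $\int(f^+-f^-)\,d\mu\le\epsilon$.

**(B3)** The nonempty classes $\mathbf F_n\subset L^1(\mu)$ increase, their union is dense in $L^1(\mu)$, and $1\le\Delta_n\uparrow\infty$. For each $\epsilon>0$, finitely many $\epsilon$-brackets cover $\widehat{\mathbf F}_n=\{T_{\Delta_n}f:f\in\mathbf F_n\}$.

Let $\kappa_n(\epsilon)$ be one plus the logarithm of the smallest number of such brackets. The mixing rate enters through
$$\tau(\Delta)=\min\{s\in\mathbb N:\ell(s)\ge\log\Delta\},\qquad b_n=\Delta_n\tau(\Delta_n),\qquad S_n=\sum_{s=1}^n\frac1{\ell(s)} .$$
We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

**Theorem 1.** *Assume (B1)–(B3). If*
$$\frac{\kappa_n(\epsilon)\,(b_n+S_n)}{n}\to0\qquad\text{for all }\epsilon>0, \tag{2}$$
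*then*

a) $E\|\hat q_n-q\|_1\to0$,

b) $\|\hat q_n-q\|_1\to0$ *almost surely.*

Typical cases are the following.

| $\ell(s)$ | order of $b_n+S_n$ |
|---|---|
| $s^\gamma$, $0<\gamma<1$ | $\Delta_n(\log\Delta_n)^{1/\gamma}+n^{1-\gamma}$ |
| $s$ | $\Delta_n\log\Delta_n+\log n$ |
| $s(1+\log s)$ | $\Delta_n\log\Delta_n/\log\log\Delta_n+\log\log n$ |
| $s(1+\log s)^\theta$, $\theta>1$ | $\Delta_n\log\Delta_n/(\log\log\Delta_n)^\theta$ |

In the last row $S_n$ is bounded. Rates of this kind also appear in the large deviation theorems of (Bryc and Dembo 1996). In every row, condition (2) cannot be weakened, even for convergence in probability.

**Theorem 2.** *Let $\ell(s)=s^\gamma(1+\log s)^\theta$ with $\gamma>0$, $\theta\ge0$. Let $1\le\Delta_n\uparrow\infty$ and $1\le k_n\uparrow\infty$ satisfy*
$$\limsup_{n\to\infty}\frac{k_n(b_n+S_n)}n>0 .$$
*Then there are a process satisfying (B1) and (B2), finite classes $\mathbf F_n$ of bounded functions satisfying (B3) and $\log|\mathbf F_n|\le k_n$, and a constant $c_0>0$, such that every estimate (1) satisfies*
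$$\limsup_{n\to\infty}\ \mathrm{pr}\big(\|\hat q_n-q\|_1\ge c_0\big)\ge\tfrac14 . \tag{3}$$
*One can take $X_t\in[0,1]$, with $\{Y_t\}$ i.i.d. uniform on $[-\alpha,1-\alpha]$ and independent of $\{X_t\}$.*

In the geometric setting of FST, an entropy bound $k_n\uparrow\infty$ therefore guarantees consistency for all admissible processes and sieves **if and only if**
$$k_n(\Delta_n\log\Delta_n+\log n)=o(n).$$
The answer is the same for convergence in probability, in the mean and almost surely. Adding their density and moment conditions does not change it, since the processes of Theorem 2 satisfy both. Theorem 2 concerns the worst sieve of a given size, and a particular sieve may tolerate faster growth.

## 3. Qualitative threshold quantile estimates

The first example of FST is modelled on (Gouriéroux and Monfort 1992). Let $\{A_{n1},\dots,A_{nH_n}\}$ be nested Borel partitions of $\mathbb R^d$ such that $\max_j\operatorname{diam}(A_{nj}\cap B)\to0$ for every bounded set $B$. Let $\mathbf F_n$ consist of the functions that are constant on each $A_{nj}$.

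**Theorem 3.** *Assume (B1), (B2) and $1\le\Delta_n\uparrow\infty$. If*
$$\frac{H_n\log(2\Delta_n)\,(b_n+S_n)}n\to0, \tag{4}$$
*then $\|\hat q_n-q\|_1\to0$ almost surely and in the mean.*

For geometric mixing, (4) is weaker than the condition $\Delta_nH_n\log\Delta_n=o(\sqrt n)$ in Theorem 2 of FST. With $\Delta_n$ of order $\log n$, it allows $H_n=o\big(n/(\log n\,(\log\log n)^2)\big)$ cells.

## 4. Neural networks

Let $\Psi:\mathbb R\to[-1,1]$ be continuous and strictly increasing. For $H_n\uparrow\infty$ and $1\le\Delta_n\uparrow\infty$, let $\mathbf F_n$ consist of the functions
$$v_0+\sum_{h=1}^{H_n}v_h\Psi(x^Tw_h+w_{h0}),\qquad\sum_{h=0}^{H_n}|v_h|\le\Delta_n .$$
The inner weights are unrestricted, and $\hat q_n=q_n$.

**Theorem 4.** *Assume (B1) and (B2). If (4) holds, then $\|q_n-q\|_1\to0$ almost surely and in the mean.*

Nothing is assumed about $\mu$. For geometric mixing, (4) is weaker than the condition $\Delta_nH_n\log(\Delta_nH_n)=o(\sqrt n)$ in Theorem 3 of FST.

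## 5. Covering numbers and absolute regularity

This section contains two complements on our assumptions. FST measure the sieve by $K_{2n}(\epsilon)$, the largest $\epsilon$-covering number of $\widehat{\mathbf F}_n$ in the empirical $L^1$ distance over any $2n$ points. We cannot keep this measure.

**Proposition 1.** *Let $\ell(s)=s$ and $\Delta_n=1+\log n$. There are a process of the form described in Theorem 2 and finite classes of bounded functions satisfying (B3), such that $\sup_{\epsilon>0}\log K_{2n}(\epsilon)=O(\log n)$ and (3) holds for some $c_0>0$.*

Theorem 1 of FST is thus not valid for all the sieves that it admits. The step that fails is the Vapnik–Chervonenkis inequality for $\alpha$-mixing data, their Theorem 4, which is used with constants independent of the class. Their two applications are valid by Theorems 3 and 4 above. There is no conflict with (Adams and Nobel 2010), where the class is fixed.

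Under absolute regularity, covering numbers do suffice and $S_n$ disappears. To avoid questions of measurability, assume here that each $\widehat{\mathbf F}_n$ has a countable subset that is sequentially dense for pointwise convergence.

**Proposition 2.** *Assume (B1) with the $\beta$-mixing coefficients $\beta_s$ in place of $\alpha_s$, (B2), and (B3) without the requirement on brackets. If $(1+\log K_{2n}(\epsilon))\,b_n/n\to0$ for all $\epsilon>0$, then $\|\hat q_n-q\|_1\to0$ in probability.*

## 6. Technical results and proofs

We write $P_ng=\frac1n\sum_{t=1}^ng(Z_t)$ and $Eg=Eg(Z_1)$. The positive constants $c,C$ may change from line to line and never depend on $n$. The function $|u|_\alpha$ is 1-Lipschitz, and $\alpha_*|u|\le|u|_\alpha\le|u|$ with $\alpha_*=\min(\alpha,1-\alpha)$.

If $U\in[0,B]$ depends on the process up to time $t$, and $U'\in[0,B']$ on the process from time $t+s$ on, then integration over level sets gives
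$$|\operatorname{Cov}(U,U')|\le BB'\alpha_s. \tag{5}$$

The first lemma is of a known type; compare (Christmann and Steinwart 2008).

**Lemma 1.** *Assume $E|Y_t|<\infty$ and (B2). Then $q\in L^1(\mu)$, and $Q(f_j)\to Q(q)$ implies $\|f_j-q\|_1\to0$.*

*Proof.* Put $M(x)=E\{|Y_t|\mid X_t=x\}$ and $e(x,u)=E\{|Y_t-u|_\alpha-|Y_t-q(x)|_\alpha\mid X_t=x\}\ge0$. Then
$$\alpha_*|u|\le e(x,u)+2M(x).$$
Taking $u=q(x)$ gives $q\in L^1(\mu)$. By assumption $e(\cdot,f_j)\to0$ in $L^1(\mu)$, so the same inequality shows that $\{f_j\}$ is uniformly integrable. Every subsequence has a further subsequence along which $e(x,f_j(x))\to0$ a.e. Since $e(x,\cdot)$ is convex and vanishes only at $q(x)$, we get $f_j\to q$ a.e. along it. Vitali's theorem completes the proof. □

**Lemma 2.** *Assume (B1) and let $\eta>0$. There is a constant $C_0$ such that $E|P_wg-1|\le\eta$ whenever $0\le g\le B$, $Eg=1$ and $w\ge C_0B\tau(B)$.*

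*Proof.* Let $h=C_1\tau(B)$ with an integer $C_1$. Since $\ell(h)\ge C_1^r\max(1,\log B)$, we can choose $C_1$, independently of $B$, so that $2B\alpha_h\le\eta/2$.

Let $g_t=E\{g(Z_t)\mid Z_s,\ s\le t-h\}$. By (5),
$$E|g_t-1|=2\operatorname{Cov}\big(1_{\{g_t>1\}},g(Z_t)\big)\le\eta/2 .$$
The variables $g(Z_t)-g_t$ are centred, have variance at most $Eg^2\le B$, and are uncorrelated at lags $h$ and more. Their average over $w$ consecutive times therefore has variance at most $2hB/w$. Take $C_0=8C_1/\eta^2$. □

The next inequality is the main tool for Theorem 1. It uses the Cantor-type blocking of (Merlevède *et al.* 2009). As in the small-ball method of (Mendelson 2015), we control only lower deviations of a nonnegative function. The observations in the gaps can then be discarded, and this separates the contribution of $B$ from that of $S_n$.

**Theorem 5.** *Assume (B1) and let $\eta\in(0,1)$. There are $c,C>0$ such that, for all $n\ge1$, $B\ge1$ and all $g$ with $0\le g\le B$ and $Eg=1$,*
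$$\mathrm{pr}\Big(\inf_{k\ge n}P_kg<1-\eta\Big)\le C\exp\Big(-\frac{c\,n}{B\tau(B)+S_n}\Big).$$

*Proof.* It suffices to prove the bound for $\eta<1/6$ with $1-6\eta$ in place of $1-\eta$. Put $\nu(n)=n/(B\tau(B)+S_n)$. By enlarging $C$, we may assume that $\nu(n)$ exceeds any given constant.

i) Choose $C_1$ with $a_1\exp((1-a_2C_1)2^j)\le\eta$ for all $j\ge1$, and let $h_j=\#\{s\in\mathbb N:\ell(s)<C_12^j\}$. Then
$$\alpha_{h_j+1}\exp(2^j)\le\eta. \tag{6}$$
Call an interval of $w$ time points a set of order 0. A set of order $j$ consists of two sets of order $j-1$ with $h_j$ time points left out between them.

Let $J$ be the largest integer with $2^J\le c_1\nu(n)$, where $c_1$ is a small constant. Since $\nu(n)\le n/S_n\le\ell(n)$, we have $C_12^J\le\ell(n)$. The gaps in a set of order $J$ therefore have total length
$$G=\sum_{j=1}^J2^{J-j}h_j\le2^J\sum_{s=1}^n\ \sum_{j:\,2^j>\ell(s)/C_1}2^{-j}\le2C_12^JS_n .$$
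Put $w=\lfloor(n-G)2^{-J}\rfloor$. For small $c_1$ we have $G+2^J\le\eta n$, hence $2^Jw\ge(1-\eta)n$, and also $w\ge C_0B\tau(B)$. A set of order $J$ fits into $\{1,\dots,n\}$.

ii) For each of its $2^J$ intervals $I$, let
$$D_I=\Big(1-\frac1w\sum_{t\in I}g(Z_t)\Big)^+\in[0,1].$$
Lemma 2 gives $ED_I\le\eta$. Let $M_j=E\exp(\sum D_I)$, the sum being over the intervals of a set of order $j$. Then $M_0\le e^{2\eta}$, and by stationarity, (5) and (6),
$$M_j\le M_{j-1}^2+\eta\le e^\eta M_{j-1}^2 .$$
Hence $\log M_J\le3\eta2^J$. By Markov's inequality, $\sum D_I\le4\eta2^J$ outside an event of probability at most $\exp(-\eta2^J)$. As $g\ge0$, we have $nP_ng\ge w\sum(1-D_I)$. It follows that
$$\mathrm{pr}(P_ng<1-5\eta)\le e^{-c\nu(n)}. \tag{7}$$

iii) For $k\ge n$, the bounds $\ell(s)\ge(s/n)^r\ell(n)$ for $s\ge n$ and $n/\ell(n)\le S_n$ give $S_k\le3(k/n)^{1-r}S_n$. Thus $\nu(k)\ge(k/n)^r\nu(n)/3$.

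Apply (7) at the times $n_i=\lceil(1+\eta)^in\rceil$, $i\ge0$. The exceptional probabilities sum to at most $Ce^{-c\nu(n)}$. For $n_i\le k<n_{i+1}$ we have $P_kg\ge P_{n_i}g/(1+\eta)$, and the result follows. □

**Proof of Theorem 1.** Put $\nu_n=n/(b_n+S_n)$. By (2), $\nu_n\to\infty$ and $\kappa_n(\epsilon)=o(\nu_n)$. Note that (B1) gives $\tau(3\Delta)\le C\tau(\Delta)$ and $S_n\le2n^{1-r}$.

i) The truncation is handled as in FST and chapter 10 of (Györfi *et al.* 2002). Since $T_\Delta$ is monotone and 1-Lipschitz, $|y-T_\Delta u|_\alpha\le|y-u|_\alpha+(|y|-\Delta)^+$. So for every $f\in\mathbf F_n$,
$$Q_n(\hat q_n)\le Q_n(f)+\frac1n+\frac1n\sum_{t=1}^n(|Y_t|-\Delta_n)^+. \tag{8}$$
The process is ergodic, and the union of the $\mathbf F_n$ is dense. Therefore
$$\limsup_{n\to\infty} Q_n(\hat q_n)\le Q(q)\quad\text{a.s.} \tag{9}$$
With a fixed $f\in\mathbf F_1$, (8) also shows that $\{Q_n(\hat q_n)\}$ is uniformly integrable.

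ii) To an $\epsilon$-bracket $[f^-,f^+]$ and $\Delta\ge1$ we attach the function
$$g_\Delta(y,x)=1+1_{\{|y|\le\Delta\}}\min\big\{|y-T_\Delta u|_\alpha:\ f^-(x)\le u\le f^+(x)\big\}.$$
It takes values in $[1,3\Delta]$. It is nondecreasing in $\Delta$, because for $|y|\le\Delta\le\Delta'$ the point $T_\Delta u$ lies between $y$ and $T_{\Delta'}u$. For every $f$ in the bracket,
$$P_ng_\Delta\le1+Q_n(T_\Delta f),\qquad Eg_\Delta\ge1+Q(T_\Delta f)-\epsilon-2E|Y_1|1_{\{|Y_1|>\Delta\}} . \tag{10}$$

iii) We prove b). Fix $\epsilon>0$, $v>1+Q(q)$, and $\eta>0$ with $(1-\eta)v>1+Q(q)$. For large $j$, let $n_j$ be the largest $n$ with $\nu_n\le2^j$. Cover $\widehat{\mathbf F}_{n_{j+1}}$ by a minimal family of $\epsilon$-brackets. Their number is $\exp(o(2^j))$.

For each bracket, let $n'$ be the first $n\in(n_j,n_{j+1}]$ with $Eg_{\Delta_n}\ge v$, if there is one. Apply Theorem 5 to $g_{\Delta_{n'}}/Eg_{\Delta_{n'}}$ with $B=3\Delta_{n'}$. Since $\nu_{n'}>2^j$, outside an event of probability at most $C\exp(-c2^j)$ we have
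$$P_ng_{\Delta_n}\ge P_ng_{\Delta_{n'}}\ge(1-\eta)v\qquad\text{for all }n\ge n'. \tag{11}$$
By the Borel–Cantelli lemma, almost surely (11) holds for all large $j$ and all these brackets.

Let $n\in(n_j,n_{j+1}]$. The function $f=T_{\Delta_{n_{j+1}}}q_n$ lies in one of the brackets, and $T_{\Delta_n}f=\hat q_n$. If $Eg_{\Delta_n}\ge v$ for this bracket, then (10) and (11) give $1+Q_n(\hat q_n)\ge(1-\eta)v$. By (9), this happens only finitely often. The second inequality in (10) now yields
$$\limsup_{n\to\infty} Q(\hat q_n)\le v-1+\epsilon\quad\text{a.s.}$$
Let $v\downarrow1+Q(q)$ and $\epsilon\downarrow0$ along sequences, and apply Lemma 1.

iv) For a), it remains to prove uniform integrability. Let $g$ run through the functions $g_{\Delta_n}$ of a minimal cover of $\widehat{\mathbf F}_n$ by 1-brackets, and put
$$R_n=\sum_g(Eg)\,1_{\{P_ng<Eg/2\}} .$$
Each $g$ satisfies $Eg\le2P_ng+R_n$. Hence, by (10),
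$$\|\hat q_n-q\|_1\le C(1+Q(\hat q_n))\le C(1+Q_n(\hat q_n)+R_n).$$
Theorem 5, applied to $g/Eg$ with $B=3\Delta_n/Eg$, gives
$$ER_n\le Ce^{\kappa_n(1)}\max_{1\le u\le3\Delta_n}u\exp\Big(-\frac{cn}{b_n/u+S_n}\Big).$$
The ratio $n/(b_n/u+S_n)$ is at least $\nu_n$, and also at least $\frac14\min(u\nu_n,n^r)$. For large $n$ we have $\Delta_n\le n$, so half of the exponent absorbs the factor $u$. Thus $ER_n\le C\exp(\kappa_n(1)-c\nu_n)\to0$. Together with i), this proves uniform integrability. □

Monotonicity of $\Delta_n$ is used only to group the sample sizes in iii). Treating each $n$ separately gives convergence in probability, hence a), for any $\Delta_n\to\infty$. It also gives b) if $\nu_n/\log n\to\infty$, which holds under the growth conditions of FST.

We turn to the converse. Let $\rho(\cdot,\cdot)$ denote the maximal correlation, which dominates the strong mixing coefficient. We use two facts from (Bradley 2005, Theorem 5.1), the second of which is due to Csáki and Fischer. If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then
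$$\alpha\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)\le\sum_i\alpha(\mathcal A_i,\mathcal B_i),\qquad\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i). \tag{12}$$

An *$n$-trap with margin $c_0$* is a stationary process $\{V_t\}$ on a finite set, together with a family $\mathbf A$ of subsets of that set, such that

- $\Delta_n\,\mathrm{pr}(V_1\in A)\ge c_0$ for all $A\in\mathbf A$;
- with probability at least $1/2$, some $A\in\mathbf A$ contains none of $V_1,\dots,V_n$.

**Lemma 3.** *For $n$ in an infinite set $\mathcal N$, let $(V^n,\mathbf A_n)$ be independent $n$-traps with a common margin $c_0>0$. Suppose that the sum of their strong mixing coefficients satisfies the bound in (B1). Then there are a process of the form described in Theorem 2, bounded functions $f_1,f_2,\dots$, and $n_1<n_2<\cdots$ in $\mathcal N$, such that the classes*
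$$\mathbf F_n=\{f_1,\dots,f_j\}\cup\{\Delta_{n_i}1_A:\ A\in\mathbf A_{n_i},\ i\le j\},\qquad n_j\le n<n_{j+1},$$
*with $\mathbf F_n=\{f_1\}$ for $n<n_1$, satisfy (B3) and (3). Given its predecessors, each $n_j$ can be chosen arbitrarily large.*

*Proof.* Let $X_t$ be the image of $(V_t^n)_{n\in\mathcal N}$ under a continuous injection of the product space into $[0,1]$. We regard each $A\in\mathbf A_n$ as a Borel subset of $[0,1]$. Take $\{Y_t\}$ as in Theorem 2. Then (B1) holds by (12), and (B2) holds with $q=0$. Let $\{f_j\}$ be a dense sequence in $L^1(\mu)$ of bounded functions, none of which vanishes a.e.

Suppose that $n_1,\dots,n_{j-1}$ have been chosen. The finitely many functions $f_1,\dots,f_j$ and $\Delta_{n_i}1_A$, $i<j$, all satisfy $Q(f)>Q(0)$. By the ergodic theorem, for all large $n$ they all satisfy $Q_n(f)>Q_n(0)+1/n$ with probability at least $3/4$. Let $n=n_j\in\mathcal N$ be that large.

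With probability at least $1/2$, some $\Delta_n1_A$ with $A\in\mathbf A_n$ vanishes on the sample, and so has empirical loss $Q_n(0)$. When both events occur, $q_n$ must be one of the functions $\Delta_n1_A$, $A\in\mathbf A_n$. Then $\|\hat q_n-q\|_1\ge c_0$. □

The next construction accounts for the term $S_n$. For a random vector $W$, put
$$\rho_W(s)=\max_i\rho\big((W_t)_{t\le i},(W_t)_{t\ge i+s}\big).$$

**Lemma 4.** *Let $\ell$ be as in Theorem 2, with $S_n\to\infty$, and let $\epsilon>0$. There is $c>0$ such that for all large $n$ there is a random vector $W\in\{0,1\}^n$ with*
$$\max_t\mathrm{pr}(W_t=1)\le\frac1{2n},\qquad\mathrm{pr}(W_1=\dots=W_n=1)\ge e^{-7\epsilon n/S_n},\qquad\rho_W(s)\le\frac1ne^{-c\ell(s)}\quad(s\ge1).$$

We prescribe the probability that each set of time segments is filled with ones, and recover the law by inclusion–exclusion. This device is familiar from (Shearer 1985) and (Aaronson *et al.* 1989). Here the probabilities are chosen so that, across any gap, they either factorize exactly or are very small.

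*Proof.* As $S_n\to\infty$, either $\gamma<1$, or $\gamma=1$ and $\theta\le1$. Put $r=\gamma^2/4$ and
$$m=\lceil S_n\log^2n\rceil,\qquad N=\lceil n/m\rceil,\qquad\lambda=\ell(m)+\log n,\qquad\Lambda=\lambda\log^2n .$$
For large $n$ we have $m\le n$ and $Nm\le2n$. We construct $W$ on $N$ consecutive segments of length $m$ and keep its first $n$ coordinates.

i) *A cost function.* Let $\tilde\ell(s)=\max(\ell(s),\Lambda s^r)$ and $\tilde S_k=\sum_{s\le k}1/\tilde\ell(s)$. Then $\tilde\ell(s)/s^r$ is nondecreasing, and $\tilde\ell(s)=\ell(s)$ for $s\ge s_0=\lceil\Lambda^{1/(\gamma-r)}\rceil$.

If $\gamma=1$, then $s_0$ is at most a power of $\log n$, while $S_n$ has order $(\log n)^{1-\theta}$, or $\log\log n$ when $\theta=1$. If $\gamma<1$, then $S_n=n^{1-\gamma+o(1)}$ and $s_0=n^{(1-\gamma)/(1-\gamma/4)+o(1)}$. In both cases $S_{s_0}=o(S_n)$, so $\tilde S_n\ge S_n/2$ for large $n$.

Define the increasing function
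$$\varphi(x)=\min_{s\in\{1,\dots,n\}}\frac{s+x}{\tilde S_s},\qquad x\ge1 .$$
Taking $s=n$ gives $\varphi(Nm)\le6n/S_n$.

Let $s$ attain the minimum for a given $x$. Then $s+x=\varphi(x)\tilde S_s$ and $s-1+x\ge\varphi(x)\tilde S_{s-1}$, where $\tilde S_0=0$. Subtracting, we find
$$\varphi(x)\ge\tilde\ell(s)\ge\Lambda .$$
Consequently
$$s+x\ge\tilde\ell(s)\tilde S_s\ge\sum_{k=1}^s(s/k)^r\ge s+(2^r-1)\lfloor s/2\rfloor,$$
which shows that $s\le Cx$.

Now let $x=x'+h+x''$ with $x',x''\ge1$ and an integer $h\ge0$. With the same $s$,
$$\varphi(x')+\varphi(x'')\le\frac{2s+x-h}{\tilde S_s}.$$
This has two consequences. First, $\varphi(x)-\frac12(\varphi(x')+\varphi(x''))\ge x/(2\tilde S_s)\ge c_1\varphi(x)$, where $c_1>0$ depends only on $r$. Second, $\varphi(x)<\varphi(x')+\varphi(x'')$ is possible only if $h<s$. Together they give
$$\varphi(x)<\varphi(x')+\varphi(x'')\quad\Longrightarrow\quad\varphi(x)-\tfrac12\big(\varphi(x')+\varphi(x'')\big)\ge c_1\tilde\ell(h+1). \tag{13}$$

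ii) *The filled segments.* For $A\subset\{1,\dots,N\}$, let $u(A)$ be the minimum of $\sum_I\varphi(m|I|)$ over all families of disjoint integer intervals $I$ that cover $A$. Then $u(\emptyset)=0$, and $u$ is monotone under inclusion. Put
$$p(A)=\delta^{|A|}e^{-\epsilon u(A)},\qquad\delta=\frac1{4n^2},$$
and define $\omega\in\{0,1\}^N$ by
$$\mathrm{pr}(\omega=1_A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}p(B).$$
The terms with $B\ne A$ have total absolute value at most $((1+\delta)^N-1)p(A)\le p(A)/2$. Therefore
$$\tfrac12p(A)\le\mathrm{pr}(\omega=1_A)\le\tfrac32p(A). \tag{14}$$
By Möbius inversion this defines a probability law with $E\prod_{i\in A}\omega_i=p(A)$. In particular, for large $n$,
$$\mathrm{pr}(\omega_k=1)\le\delta e^{-\epsilon\Lambda},\qquad\mathrm{pr}(\omega\equiv1)\ge\delta^Ne^{-6\epsilon n/S_n}\ge e^{-7\epsilon n/S_n}, \tag{15}$$
because $N\log(1/\delta)=o(n/S_n)$. For $k\notin A$, (14) gives $\mathrm{pr}(\omega=1_{A\cup\{k\}})\le\mathrm{pr}(\omega=1_A)$. Hence
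$$\mathrm{pr}(\omega_k=0\mid\omega_i,\ i\ne k)\ge\tfrac12. \tag{16}$$

iii) *Correlations of $\omega$.* We claim that for all $k$ and all $j\ge0$,
$$\rho\big((\omega_i)_{i\le k},(\omega_i)_{i>k+j}\big)\le6\exp\big(-\epsilon c_1\tilde\ell(jm+1)\big). \tag{17}$$

Let $A\subset\{i\le k\}$ and $B\subset\{i>k+j\}$. Optimal covers of $A$ and $B$ can be taken inside their convex hulls, so $u(A\cup B)\le u(A)+u(B)$. If equality holds, then $p(A\cup B)=p(A)p(B)$.

Otherwise an optimal cover of $A\cup B$ has an interval $I$ meeting both $A$ and $B$, and by disjointness it has only one. Let $x=m|I|$, and let $x'$ and $x''$ be $m$ times the sizes of $I\cap\{i\le k\}$ and $I\cap\{i>k+j\}$. Then $x=x'+jm+x''$. Replacing $I$ by these two parts yields
$$u(A)+u(B)\le u(A\cup B)-\varphi(x)+\varphi(x')+\varphi(x'').$$
Thus $\varphi(x)<\varphi(x')+\varphi(x'')$. Using $u(A\cup B)\ge\varphi(x)$ and (13), we obtain
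$$u(A\cup B)-\tfrac12\big(u(A)+u(B)\big)\ge c_1\tilde\ell(jm+1).$$
In both cases,
$$0\le p(A\cup B)-p(A)p(B)\le\sqrt{p(A)p(B)}\ \delta^{(|A|+|B|)/2}\,e^{-\epsilon c_1\tilde\ell(jm+1)}. \tag{18}$$

Expand a function of $(\omega_i)_{i\le k}$ as $f=\sum_Af_A\prod_{i\in A}\omega_i$. The coefficient $f_A$ is a signed sum of the values $f(1_{A'})$, $A'\subset A$. By (14) and $p(A')\ge p(A)$,
$$|f_A|\le2^{|A|}\sqrt{2/p(A)}\,\|f\|_2 .$$
The same holds for a function $g$ of $(\omega_i)_{i>k+j}$. Insert these bounds and (18) into
$$\operatorname{Cov}(f,g)=\sum_{A,B}f_Ag_B\big(p(A\cup B)-p(A)p(B)\big).$$
Since $\sum_{A,B}(2\sqrt\delta)^{|A|+|B|}\le(1+1/n)^N\le e$, (17) follows.

iv) *Noise within a segment.* The two ends of a filled segment are perfectly correlated. We mask this by noise which fills a segment far more often than $\omega$ does.

Let $\psi(x)=10\lambda\log_2(2x)$. Let $\zeta\in\{0,1\}^m$ equal $1_I$ with probability $e^{-\psi(|I|)}$ for each nonempty interval $I\subset\{1,\dots,m\}$, and let $\zeta=0$ otherwise. As $m\le e^\lambda$,
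$$\mathrm{pr}(\zeta\ne0)\le m^2e^{-10\lambda}\le e^{-8\lambda},\qquad\mathrm{pr}(\zeta\equiv1)=e^{-u_0},\quad u_0=\psi(m)=o(\Lambda).$$

Let $f$ and $g$ be functions of an initial part and a disjoint final part of $\zeta$. Subtract constants so that both vanish at 0. Then $\|f\|_2^2\le2\operatorname{Var}f$, likewise for $g$, and $|Ef\,Eg|\le e^{-8\lambda}\|f\|_2\|g\|_2$.

Only intervals $I$ meeting both parts contribute to $Efg$. If the two intersections are $I'$ and $I''$, then
$$|f(1_{I'})|\le e^{\psi(|I'|)/2}\|f\|_2,\qquad|g(1_{I''})|\le e^{\psi(|I''|)/2}\|g\|_2 .$$
Since $\sqrt{|I'||I''|}\le|I|/2$, each such $I$ contributes at most $e^{-10\lambda}\|f\|_2\|g\|_2$. Summing over at most $m^2$ intervals, we get
$$\rho_\zeta(1)\le4e^{-8\lambda}. \tag{19}$$

v) *The vector $W$.* Take independent copies $\zeta^1,\dots,\zeta^N$ of $\zeta$, independent of $\omega$. On the $k$-th segment, let $W\equiv1$ if $\omega_k=1$, and $W=\zeta^k$ if $\omega_k=0$. The first two assertions follow from (15) and $\delta+e^{-8\lambda}\le1/(2n)$.

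For the third, let $f$ and $g$ be functions of $(W_t)_{t\le i}$ and $(W_t)_{t\ge i+s}$ with $\|f\|_2=\|g\|_2=1$.

Suppose first that $i$ and $i+s$ lie in different segments, with $j\ge0$ segments between them. Given $\omega$, the variables $f$ and $g$ are independent, so $|\operatorname{Cov}(f,g)|$ is bounded by the right side of (17). We have $s\le(j+2)m$, $\ell(3x)\le C\ell(x)$ and $\tilde\ell\ge\Lambda\ge\ell(m)$. Hence $\ell(s)\le C\tilde\ell(jm+1)$. Also $\tilde\ell\ge\log^3n$. The required bound follows for large $n$.

Suppose next that $i$ and $i+s$ both lie in segment $k$, so that $s<m$. By (12) and (19),
$$|E\operatorname{Cov}(f,g\mid\omega)|\le4e^{-8\lambda}.$$
Write $E\{f\mid\omega\}=F_0+\omega_kF_1$ and $E\{g\mid\omega\}=G_0+\omega_kG_1$, where $F_0,F_1$ depend on $\omega_1,\dots,\omega_{k-1}$ and $G_0,G_1$ on $\omega_{k+1},\dots,\omega_N$. The event $\zeta^k\equiv1$ has the same effect on $W$ as $\omega_k=1$. So (16) and Jensen's inequality give
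$$E\{f^2\mid\omega_1,\dots,\omega_{k-1}\}\ge\tfrac12\max\big(F_0^2,\ e^{-u_0}(F_0+F_1)^2\big).$$
Thus $F_0,F_1$, and in the same way $G_0,G_1$, have $L^2$ norm at most $3e^{u_0/2}$. Since $\omega_k^2=\omega_k$, the covariance of the two conditional expectations equals
$$\operatorname{Cov}(F_0+\omega_kF_1,G_0)+\operatorname{Cov}(F_0,\omega_kG_1)+\operatorname{Cov}(\omega_kF_1,G_1)+E[\omega_kF_1]\,E[(1-\omega_k)G_1].$$
We bound the three covariances by (17) with $j=0$, and the last term by (15) and the Cauchy–Schwarz inequality. The total is at most
$$Ce^{u_0}\big(e^{-\epsilon c_1\Lambda}+e^{-\epsilon\Lambda/2}\big)\le e^{-8\lambda}$$
for large $n$, because $u_0+\lambda=o(\Lambda)$. Altogether $|\operatorname{Cov}(f,g)|\le5e^{-8\lambda}\le e^{-\lambda}\le n^{-1}e^{-\ell(s)}$. □

**Proof of Theorem 2.** It suffices to find traps as in Lemma 3 with $\log|\mathbf A_n|\le k_n/2$. Since $k_n\uparrow\infty$, sufficiently large $n_j$ then give $\log|\mathbf F_n|\le k_n$ for all $n$. There are two cases.

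i) *For some $\epsilon\in(0,1)$, $k_nb_n/n\ge16\epsilon$ infinitely often.* Fix such an $n$, and put $L=\tau(\Delta_n)$ and $M=2\lceil\epsilon n/b_n+1\rceil$. Mark each time point independently with probability $\epsilon/b_n$. Give each mark an independent label, uniform on $\{1,\dots,2M\}$. Let $V_t$ be the label of the latest mark in $\{t-L+1,\dots,t\}$, or 0 if there is none. Let $\mathbf A_n$ consist of all sets of $M$ labels.

We have $\mathrm{pr}(V_t\ne0)\ge1-e^{-\epsilon/\Delta_n}\ge\epsilon/(2\Delta_n)$. By symmetry, each $A\in\mathbf A_n$ has probability at least $\epsilon/(4\Delta_n)$. The expected number of marks that can affect $V_1,\dots,V_n$ is at most $(n+L)\epsilon/b_n\le M/2$. So with probability at least $1/2$, at most $M$ labels occur. This is an $n$-trap with margin $\epsilon/4$, and for large $n$
$$\log|\mathbf A_n|\le2M\le k_n/4+8\le k_n/2 .$$

The mixing coefficients of $V$ vanish for $s\ge L$. For $s<L$, deleting all marks at times $t\le0$ makes $(V_t)_{t\ge s}$ independent of $(V_t)_{t\le0}$, and changes it with probability at most $\epsilon/\Delta_n$. Thus
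$$\alpha_s(V)\le\frac{2\epsilon}{\Delta_n}\,1_{\{\Delta_n>e^{\ell(s)}\}} .$$
Choose $\mathcal N$ so that $\Delta_n$ at least doubles from one element to the next. These bounds then sum to at most $4\epsilon e^{-\ell(s)}$.

ii) *Otherwise $S_n\to\infty$, and for some $\epsilon>0$, $k_nS_n/n\ge28\epsilon$ infinitely often.* For large such $n$, let $W^{(k)}$, $k\in\mathbb Z$, be independent copies of the vector in Lemma 4. The process
$$\xi_t=\max_{1\le i\le n}W_i^{(t-i)}$$
is stationary and has $\mathrm{pr}(\xi_t=0)\ge1/2$. If $W^{(0)}\equiv1$, then $\xi_1=\dots=\xi_n=1$.

Let $V_t\in\{0,1\}^M$ consist of $M=\lceil e^{7\epsilon n/S_n}\rceil$ independent copies of this process. Let $\mathbf A_n$ consist of the $M$ sets $\{v:v_i=0\}$. With probability at least $1-e^{-1}$, one of them is not visited up to time $n$. This is an $n$-trap with margin $1/2$, and $\log M\le k_n/4+1\le k_n/2$.

By the second relation in (12), $\alpha_s(V)\le\rho_W(s)\le n^{-1}e^{-c\ell(s)}$, however large $M$ is. Choose $\mathcal N$ with $\sum_{n\in\mathcal N}1/n<\infty$. □

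**Proof of Theorem 3.** The classes increase because the partitions are nested. The condition on diameters allows every continuous function with compact support to be approximated in $L^1(\mu)$, so the union is dense. Cutting the range $[-\Delta_n,\Delta_n]$ on each cell into intervals of length at most $\epsilon$ gives $\kappa_n(\epsilon)\le1+H_n\log(1+2\Delta_n/\epsilon)$. So (4) implies (2). □

**Proof of Theorem 4.** The union of the classes is dense by Theorem 1 of (Hornik 1991). We use a result of (Braverman *et al.* 2019), in the form of Theorem 3.4 of (Haghtalab *et al.* 2020): for every probability measure on $\mathbb R^D$, the half-spaces can be covered by $(D/\eta)^{O(D)}$ brackets of sets of size $\eta$.

Write
$$\Psi(x^Tw+w_0)=\Psi(-\infty)+\int1_{\{t<x^Tw+w_0\}}\,d\Psi(t),$$
where $d\Psi$ has total mass at most 2. Apply the cited result in $\mathbb R^{d+1}$ to the normalized measure $\mu\otimes d\Psi$, and integrate the brackets over $t$. This covers all single neurons by $(C/\eta)^C$ brackets of size $2\eta$, where $C$ depends only on $d$. Take $\eta=\epsilon/(4\Delta_n)$.

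The $\ell^1$-ball of output weights has an $\epsilon/4$-net with at most $(1+8\Delta_n/\epsilon)^{H_n+1}$ points. Moving the weights to the net changes the network by at most $\epsilon/4$ uniformly. A net point and one bracket for each neuron therefore determine a bracket for the network of size at most $\epsilon/2+2\eta\Delta_n=\epsilon$. Hence $\kappa_n(\epsilon)\le C_{d,\epsilon}H_n\log(2\Delta_n)$, and (4) implies (2). □

**Proof of Proposition 1.** By (Lubotzky *et al.* 1988), for each prime $p\equiv1\pmod 4$ there are finite, connected, nonbipartite $(p+1)$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues have modulus at most $2\sqrt p$. For $n=2,4,8,\dots$, take such a graph with $p\ge4n^2$ and girth greater than $2n$. Let $V$ be the stationary simple random walk on it. Then $\alpha_s(V)\le n^{-s}$, and these bounds sum over $n$ to at most $2^{1-s}$.

With probability at least $1/2$ the walk does not backtrack up to time $n$, and then $V_1,\dots,V_n$ is a path. The complements of the paths with $n$ vertices therefore form an $n$-trap with margin $1/2$. Lemma 3 gives (3).

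By the girth condition, the trace of such a path on a given set of vertices is determined by the first and last of these vertices on it. So each family $\mathbf A_{n_i}$ has at most $4n^2+1$ traces on any $2n$ points. For $n_j\le n<n_{j+1}$ we get $K_{2n}(\epsilon)\le j(4n^2+2)\le6n^3$. □

**Proof of Proposition 2.** We combine Lemma 2 with the coupling method of (Nobel and Dembo 1993) and (Yu 1994). Fix $v>Q(q)$ and $\eta>0$. For $f\in\widehat{\mathbf F}_n$, let $g_f(y,x)=1_{\{|y|\le\Delta_n\}}|y-f(x)|_\alpha$, and consider those $f$ with $Eg_f\ge v$.

Form $2M$ consecutive blocks $I$ of length $w=\lceil Cb_n\rceil$, where $M=\lfloor n/(2w)\rfloor\to\infty$. Put
$$D_I(f)=\Big(1-\frac1{vw}\sum_{t\in I}g_f(Z_t)\Big)^+\in[0,1].$$
If $C$ is large, Lemma 2 applied to $g_f/Eg_f$ gives $ED_I(f)\le\eta$.

By the lemma of (Berbee 1979), the odd blocks can be replaced by independent blocks with the same law, each differing from the original with probability at most $\beta_w$. The same holds for the even blocks. Since $\beta_w\to0$, the proportion of changed blocks tends to zero in probability.

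Each of the two families contains at least $n/4$ observations. An $\epsilon$-cover of $\widehat{\mathbf F}_n$ on $2n$ points that include them gives an empirical $8\epsilon/v$-cover of the functions $D_I(f)$. By Theorem 9.1 of (Györfi *et al.* 2002), the average of $D_I(f)$ over the $M$ independent blocks exceeds $2\eta$ for some $f$ with probability at most
$$8K_{2n}(\eta v/64)\,e^{-M\eta^2/128}\to0 .$$

So, with probability tending to one, $Q_n(f)\ge(1-4\eta)v$ for all $f$ considered. For small $\eta$, (9) shows that $Eg_{f}<v$ for $f=\hat q_n$ with probability tending to one. Also $Q(f)\le Eg_f+2E|Y_1|1_{\{|Y_1|>\Delta_n\}}$. Hence $Q(\hat q_n)\to Q(q)$ in probability, and Lemma 1 completes the proof. □
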